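# Capture by the Cut Locus in Obstacle Avoidance Problems on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines where the minimizers of the variational obstacle avoidance problem lie when the potential is a decreasing function of the distance to a point obstacle. The classical necessary conditions are valid off the cut locus of the obstacle, a set of measure zero. We show that, over a long horizon $T$, minimizers spend almost all of their time exactly on this set. For analytic metrics on a closed manifold, the time spent off the cut locus is $O(T^\alpha)$ for every $\alpha>15/16$, provided that the set of points farthest from the obstacle is connected or contains no complete geodesic. For an open and dense set of smooth metrics, this time is bounded independently of $T$. The results are applied to a rigid body on $\mathrm{SO}(3)$ and to the sphere $S^2$.

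## 1. Introduction

Riemannian cubics, the critical points of the total squared covariant acceleration, are a standard tool for path planning on curved configuration spaces [17]. To steer them around a point obstacle $q_0$, one adds to the action a potential that decreases with the distance $d$ from $q_0$ [4, 5]. Goodman and Colombo [13] take
$$V=\frac{\tau}{1+(d/D)^{2N}}\tag{1.1}$$
and reduce the Euler–Lagrange equation by symmetry on Lie groups and homogeneous spaces. They also allow $d$ to come from a second metric, which makes the potential explicit for an arbitrary rigid body.

On a closed manifold, such a potential is smooth only off the cut locus of $q_0$. Accordingly, the explicit equations of [5, 13] assume that the curve stays in a convex neighborhood of the obstacle, or in the domain of the logarithm. Since the cut locus has measure zero, excluding it looks harmless. We ask how much time an optimal curve actually spends there. The answer is nearly all of its time, once either the horizon or the weight $\tau$ is large.

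Long minimizers are easily seen to spend most of their time *near* the set $A$ of points farthest from $q_0$. This is a turnpike property in the sense of [12, 18]. *Exact* arrival at a target is known when the running cost is a norm. Berkovitz and Pollard [2] and Bernis [3] studied compactly supported minimizers of fourth-order problems, and Gugat, Schuster and Zuazua [14] proved finite-time turnpike theorems for linear systems. For first-order dynamics, the generalized gradient flow of a distance function preserves its singular set [1]. These results do not answer our question. Here $V$ may be arbitrarily degenerate along the cut locus, and minimizers need not slow down. Moreover, the cut locus may have conjugate points and corners, which a curve of bounded acceleration cannot follow at positive speed.

The paper makes the following contributions. (i) In Proposition 3.1, the Euler–Lagrange equation is replaced by an inclusion valid on the whole manifold. (ii) In Proposition 4.2, we prove that for analytic metrics the force exerted by the potential is controlled in $L^s$, $s<1/4$, by the acceleration alone. This estimate gains two derivatives and assumes nothing about the structure of the cut locus. (iii) In Theorem 4.3, the main result, we deduce the bound $O(T^\alpha)$ for the time spent off the cut locus. (iv) In Theorem 5.1 and Proposition 5.2, we obtain a bound independent of $T$ for generic smooth metrics. (v) We show that an optimal rigid body slides along the half-turns from the obstacle, where the reduced equations of [13] are undefined, and that an optimal curve on $S^2$ chatters into the antipode and rests there.

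Section 2 collects background material. Section 3 contains the necessary conditions and a priori estimates. Sections 4 and 5 treat analytic and smooth metrics, and each ends with an example.

## 2. Riemannian Manifolds and the Cut Locus

Let $(Q,\langle\cdot,\cdot\rangle)$ be a closed connected Riemannian manifold of dimension $n\ge2$, with covariant derivative $D_t$ and curvature $R$. Geodesics, gradients and norms refer to this metric. Let $g$ be a second Riemannian metric, possibly equal to the first, and let $d$ be the $g$-distance from $q_0$. A *segment* is a unit-speed minimizing $g$-geodesic starting at $q_0$.

We write $\mathrm{Cut}$ for the cut locus of $q_0$ with respect to $g$, and $A$ for the set where $d$ is maximal. By the first variation formula, the terminal velocities of the segments to a point of $A$ have $0$ in their convex hull. In particular, $A\subset\mathrm{Cut}$.

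We consider potentials $V=F(d^2)$, where $F$ is smooth near $[0,\infty)$ and $F'<0$ on $(0,\infty)$. This includes (1.1). Subtracting a constant, we assume $\min V=0$, so that $A=V^{-1}(0)$.

Since $d^2$ is semiconcave, $V$ is Lipschitz and semiconvex (see [8] for these notions). That is, for some $\Lambda$, the function $V(\gamma(t))+\Lambda t^2/2$ is convex along unit-speed geodesics, and $V+\Lambda|x|^2/2$ is convex in each of finitely many given coordinate balls. The directional derivatives $V'(q;X)$ exist, and the subdifferential is
$$\partial V(q)=\{\lambda\in T_qQ:\ \langle\lambda,X\rangle\le V'(q;X)\text{ for all }X\}.$$
Off the cut locus, $\partial V=\{\operatorname{grad}V\}$. Since $d$ has unit $g$-gradient off $\mathrm{Cut}\cup\{q_0\}$, there is $c_0>0$ such that
$$q\notin\mathrm{Cut}\quad\Longrightarrow\quad V(q)\ge c_0\ \text{ or }\ \|\operatorname{grad}V(q)\|\ge c_0.\tag{2.1}$$

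### 2.1. Subanalytic geometry

*Definable* means globally subanalytic. Definable sets are closed under Boolean operations and projections, and they include the graphs of analytic functions restricted to compact balls [11]. A *definable family* consists of the fibers of one definable set. We use three known facts.

- **D1** [11]. Given $m$ and a definable family of functions of one variable, one can remove a bounded number of points for each member so that, on the remaining intervals, its derivatives of orders $0,\dots,m$ are continuous and monotone. A definable function of one variable is analytic off a finite set. A definable family of nonempty sets has a definable selection.
- **D2** [10, 16]. If a sequence of functions from one definable family converges pointwise on a definable set, then the limit is definable.
- **D3** [9, Chapter 4]. If $f$ is continuous and definable on a compact definable set $X$, there is a definable homeomorphism $\Phi$ from a finite simplicial complex onto $X$ such that $f\circ\Phi$ is affine on each simplex.

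If $Q$, $g$ and $F$ are analytic, we embed $Q$ analytically in a Euclidean space. Then $V$ is definable, because $d(q)=\min\{|w|_g:\exp^g_{q_0}w=q,\ |w|_g\le\max d\}$.

## 3. Necessary Conditions for the Variational Obstacle Avoidance Problem

Fix $b>0$. For $T\ge2$, let $\Omega$ be the set of $H^2$ curves $q:[0,T]\to Q$ with prescribed positions and velocities at both ends, the velocities having norm at most $b$. We write $a=D_t\dot q$.

**(P): Variational obstacle avoidance problem.** Minimize over $\Omega$ the action
$$J(q)=\int_0^T\Big(\tfrac12\|a\|^2+V(q)\Big)dt.$$

Constants may depend on the metrics, $q_0$, $F$, $b$ and the exponents in a statement. They never depend on $T$ or on the minimizer. We will use the following assumptions as needed.

> **A1:** $Q$, both metrics and $F$ are real analytic.
>
> **A2:** $A$ is connected.
>
> **A3:** $A$ contains no nonconstant geodesic defined on all of $\mathbb R$.

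**Proposition 3.1.** *Problem (P) has a minimizer, and its action is at most a constant $E$. Every minimizer belongs to $W^{4,\infty}$ and satisfies*
$$D_t^3\dot q+R(D_t\dot q,\dot q)\dot q=-\lambda,\qquad\lambda(t)\in\partial V(q(t))\quad\text{a.e.}\tag{3.1}$$

*Proof.* A curve that comes to rest in $A$ in unit time, waits, and leaves in unit time has bounded action. Existence follows by the direct method.

Let $q$ be a minimizer. For every $H^2_0$ vector field $X$ along $q$, the variation $\exp_q(\epsilon X)$ with $\epsilon\downarrow0$ gives
$$-\int_0^T\langle a,D_t^2X+R(X,\dot q)\dot q\rangle\,dt\le\int_0^TV'(q;X)\,dt.$$
The right side is sublinear and continuous on $L^1$. By the Hahn–Banach theorem, the left side equals $\int\langle\lambda,X\rangle dt$ for some $\lambda\in L^\infty$ that obeys the same bound for all $X\in L^1$. Localizing at Lebesgue points gives $\lambda\in\partial V(q)$ a.e. Thus (3.1) holds in the sense of distributions in a parallel frame, and so $a\in W^{2,\infty}$. ∎

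**Remark 3.2.** The rescaled curve $x(r)=q(t+\ell r)$ solves (3.1) with $V$ replaced by $\kappa V$, where $\kappa=\ell^4$. For a solution on $[-2,2]$ with $\kappa\le1$, bounds on $\|\dot x(0)\|$ and $\|D_t\dot x\|_{L^2}$ imply a bound in $W^{4,\infty}$. Indeed, the speed is bounded, so the equation bounds $D_t\dot x$ first in $H^2$ and then in $W^{2,\infty}$.

### 3.1. A priori estimates

The bound on the action shows that the speed changes by at most $\sqrt{2Et}$ in time $t$. We need better control.

**Lemma 3.3.** *Under* **A3**, *minimizers have uniformly bounded speed.*

*Proof.* There are $L,\epsilon>0$ such that every curve $x:[0,L]\to Q$ with $\|\dot x(0)\|=1$ and $\int\|D_t\dot x\|^2\le\epsilon$ has $\int V(x)\ge\epsilon$. Otherwise, counterexamples with $L=k$ and $\epsilon=k^{-2}$, recentered at $k/2$, would subconverge to a complete unit-speed geodesic in $A$.

Let $W_0=1+(2E/\epsilon)^{1/3}$. If $\|\dot q(t)\|=W\ge W_0$ and $t+L/W\le T$, rescaling shows that $V(q)$ has mean at least $\epsilon/L$ on $[t,t+L/W]$. Placing such intervals end to end, we see that an interval on which $\|\dot q\|\ge W_0$ has length at most $L+LE/\epsilon$. The speed changes by a bounded amount in that time. ∎

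When $A$ contains geodesics, minimizers can coast along them. We then compare them with curves that stop.

**Lemma 3.4.** *Assume* **A1** *and* **A2**, *and let $\eta>0$. Any two points of $\{V\le\eta\}$ can be joined from rest to rest, in any time greater than $C(1+\eta^{-1/2})$, with action at most $C\eta^{1/2}$.*

*Proof.* Apply **D3** to $V$, and let $\eta_0$ be the least positive value at a vertex. For $\eta\ge\eta_0$, a curve of bounded action that waits in $A$ suffices.

Let $\eta<\eta_0$. A simplex meeting $\{V\le\eta\}$ has a vertex in $A$, and any two such vertices are joined by edges in $A$. Hence the two points are joined within $\{V\le\eta\}$, through $A$, by the $\Phi$-image of boundedly many straight segments. By **D1**, the coordinates of this path have boundedly many intervals of monotonicity, so its length is bounded.

Mark at most $C\eta^{-1/2}$ points along the path, including its ends and a point of $A$, with consecutive distances at most $\eta^{1/2}$. Join consecutive points in unit time by shortest geodesics with time profile $3t^2-2t^3$. By semiconvexity, each step has action at most $C\eta$. Spend the remaining time at the marked point of $A$. ∎

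**Proposition 3.5.** *Assume* **A1** *and* **A2**, *and let $0<\vartheta<1/2$. Then every minimizer satisfies*
$$\int_0^T(1+\|\dot q\|)^4\|a\|^2dt\le CT^{2-3\vartheta}.$$

*Proof.* We may assume that $T$ is large. Put
$$e=\tfrac12\|a\|^2+V(q),\qquad U(t)=V(q(t))+V(q(T-t)),\qquad\bar t=\min(t,T-t).$$
For $1\le r\le T/8$, consider the curve $u\mapsto q(u-u^2/4r)$ on $[0,2r]$. It has the initial data of $q$ and comes to rest at $q(r)$. With $t=u-u^2/4r$ and $w=dt/du=(1-t/r)^{1/2}$, its acceleration is $w^2a-\dot q/2r$. Its action is therefore
$$\int_0^r\Big(\frac{w^3}{2}\|a\|^2-\frac1{4r}\frac d{dt}\big(w\|\dot q\|^2\big)+\frac{V(q)}w\Big)dt\le\frac{b^2}{4r}+\int_0^r\big(e+k(t/r)V(q)\big)dt,$$
where $k(x)=(1-x)^{-1/2}-1$.

Make the same construction at the other end, and join the two pieces by Lemma 3.4 with $\eta=U(r)+1/r$. The available time $T-4r\ge T/2$ suffices. By minimality,
$$\int_r^{T-r}e\,dt\le\int_0^rk(t/r)U(t)\,dt+CU(r)^{1/2}+Cr^{-1/2}.\tag{3.2}$$

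Write $k(x)=\sum_{m\ge1}c_mx^m$, where $c_m>0$. Since $\sqrt{1-x}=1-\sum c_mx^m/(2m-1)$, we have
$$\omega:=\vartheta\int_0^1k(x)x^{-\vartheta-1}dx=\sum_{m\ge1}\frac{\vartheta c_m}{m-\vartheta}<\sum_{m\ge1}\frac{c_m}{2m-1}=1.$$
Let $\mathcal M=\int_0^T\min(\bar t,T/8)^\vartheta e\,dt$. Multiply (3.2) by $\vartheta r^{\vartheta-1}$ and integrate over $[1,T/8]$. Fubini's theorem and the Cauchy–Schwarz inequality give
$$\mathcal M-E\le\omega\mathcal M+C\mathcal M^{1/2}+C.$$
Hence $\mathcal M\le C$, and so $\int(1+\bar t)^\vartheta\|a\|^2dt\le C$. By Cauchy–Schwarz again, $\|\dot q(t)\|\le b+C\bar t^{(1-\vartheta)/2}$. These two bounds imply the claim. ∎

The last estimate is a form of the compact support principle of [2, 3]. We include a proof.

**Lemma 3.6.** *Let $y\in W^{4,\infty}([t_1,t_2],\mathbb R^k)$ satisfy $|y^{(4)}|\le K$ and $y\cdot y^{(4)}\le-c|y|$ a.e., with $c>0$. Put $m=\int|y|$. Then $y=0$ on $[t_1+Cm^{1/5},\,t_2-Cm^{1/5}]$, where $C=C(c,K)$.*

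*Proof.* The function $\Psi=\dot y\cdot\ddot y-y\cdot\dddot y$ satisfies $\dot\Psi\ge c|y|$. On an interval of length $\ell$ where $\int|y|\le\ell^5$, interpolation gives $|y^{(j)}|\le C\ell^{4-j}$, and so $|\Psi|\le C_1\ell^5$.

Fix an integer $N\ge4C_1/c$ and put $\ell=(m/N)^{1/5}$. Among $N$ consecutive intervals of length $\ell$ at either end of $[t_1,t_2]$, one has $\int|y|\le\ell^5$. Hence
$$\int_{t_1+N\ell}^{t_2-N\ell}|y|\,dt\le\frac{2C_1\ell^5}c\le\frac m2.$$
Iterating removes a total length of at most $Cm^{1/5}$ and leaves integral zero. ∎

## 4. Capture by the Cut Locus for Analytic Metrics

We first study limits of magnified solutions of (3.1). The forces are unbounded under magnification, and definability takes the place of a bound.

**Lemma 4.1.** *Let $\mathcal A_k(t,\cdot)$, $t\in(-2,2)$, be maximal monotone operators on $\mathbb R^n$, such that the graphs of the $\mathcal A_k$ belong to one definable family. Let $L_k=\sum_{j=0}^4B_{jk}(t)\,d^j/dt^j$. Suppose that $B_{jk}\to0$ in $W^{j,\infty}$ for $j\le3$, and that $B_{4k}$ converges in $W^{4,\infty}$ to a constant symmetric positive definite matrix $G$. Let $z_k\in W^{4,\infty}$ satisfy*
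$$|z_k|\le1,\qquad-L_kz_k\in\mathcal A_k(t,z_k)\quad\text{a.e.}$$
*Then, off a finite set $\Sigma$, a subsequence converges locally uniformly to a function $z$ whose fourth derivative is a locally finite measure.*

*Proof.* We pass to subsequences freely. By Minty's theorem [6], the resolvent $\Pi_k(t,\cdot)=(\mathrm{id}+\mathcal A_k(t,\cdot))^{-1}$ is defined on $\mathbb R^n$ and satisfies
$$|\Pi_kw-\Pi_kw'|^2\le(\Pi_kw-\Pi_kw')\cdot(w-w').\tag{4.1}$$
For a definable function $w(t)$, put $\zeta_k^w(t)=\Pi_k(t,w(t))$. Since $w-\zeta_k^w\in\mathcal A_k(t,\zeta_k^w)$, monotonicity gives
$$(-L_kz_k-w+\zeta_k^w)\cdot(z_k-\zeta_k^w)\ge0\quad\text{a.e.}\tag{4.2}$$

For fixed $w$, the $\zeta_k^w$ lie in one definable family. We may assume that the exceptional points given by **D1**, with $m=5$, converge to a finite set $\Sigma_w$. If $f'$ is monotone on $[t-h,t+h]$, then $|f'(t)|\le2\sup|f|/h$. Thus, within any compact interval avoiding $\Sigma_w$ and for large $k$,
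$$\sup_{|t-t_0|\le\delta}\delta^j|(\zeta_k^w)^{(j)}|\le C\sup_{|t-t_0|\le2\delta}|\zeta_k^w|,\qquad j\le5.\tag{4.3}$$

*Step 1: bounds.* Take $w=0$, write $\zeta_k=\zeta_k^0$, and fix a compact interval $I$ avoiding $\Sigma_0$. For $[t_0-2\delta,t_0+2\delta]\subset I$, let $\chi$ be a standard cutoff supported in $|t-t_0|\le\delta$ and equal to $1$ for $|t-t_0|\le\delta/2$. By (4.2),
$$L_kz_k\cdot z_k+|\zeta_k|^2\le L_kz_k\cdot\zeta_k+z_k\cdot\zeta_k.$$
Multiply by $\chi^4$ and integrate. Integration by parts, together with $\int\chi^2|\dot z_k|^2\le C\int\chi^2|\ddot z_k|+C/\delta$, gives
$$\int\chi^4L_kz_k\cdot z_k\ge c\int\chi^4|\ddot z_k|^2-C\delta^{-3}.$$
On the right side, move all derivatives off $z_k$ and use (4.3). We obtain
$$\int\chi^4\big(|\ddot z_k|^2+|\zeta_k|^2\big)\le C\delta^{-3}\Big(1+\sup_{|t-t_0|\le2\delta}|\zeta_k|\Big).\tag{4.4}$$

Let $\delta(t)=\operatorname{dist}(t,\partial I)/4$. Let $m_k$ be the maximum of $\delta(t)^4|\zeta_k(t)|$ on $I$, attained at an interior point $t_0$, and take $\delta=\delta(t_0)$. The supremum in (4.4) is at most $16m_k\delta^{-4}$. The largest coordinate of $\zeta_k(t_0)$ is monotone in $t$, so its modulus does not decrease on one side of $t_0$. Hence the left side of (4.4) is at least $cm_k^2\delta^{-7}$, and $m_k^2\le C(1+m_k)$.

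Thus $\zeta_k$ is locally bounded off $\Sigma_0$. By (4.4), we may assume that $z_k\to z$ there, weakly in $H^2_{\rm loc}$ and strongly in $C^1_{\rm loc}$.

*Step 2: the limiting resolvent.* By (4.1), $\Pi_k$ is $1$-Lipschitz in $w$, so $|\Pi_k(t,w)|\le|\zeta_k(t)|+|w|$. Using (4.3) and a diagonal argument over $w\in\mathbb Q^n$, we may assume that $\Pi_k(t,w)\to\Pi(t,w)$ for all $t\notin\Sigma_0$ and all $w$. The limit satisfies (4.1) and is definable by **D2**.

Put $\zeta^w(t)=\Pi(t,w(t))$, and let $Y(t)$ be the span of all vectors $\Pi(t,w)-\Pi(t,0)$. By **D1**, after removing finitely many points we may work on an interval on which $\zeta^0$ is analytic, $Y$ has a basis $e_i=\zeta^{w_i}-\zeta^0$, and $Y^\perp$ has a basis $\nu_j$. Here $w_i$, $e_i$ and $\nu_j$ are definable and analytic.

For a continuous definable $w$, (4.3) gives $\zeta_k^w\to\zeta^w$ in $C^4_{\rm loc}$ off a finite set. Test (4.2) against a nonnegative function, integrate by parts, and use weak lower semicontinuity for the term quadratic in $\ddot z_k$. This shows that
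$$\mu_w:=(-Gz^{(4)}-w+\zeta^w)\cdot(z-\zeta^w)$$
is a nonnegative distribution, hence a measure, off a finite set. The product is defined by the duality between $H^{-2}$ and $H^2$. We now remove the finite sets belonging to $w=0$ and $w=w_i$.

*Step 3: the fourth derivative.* The difference $\mu_{w_i}-\mu_0$ equals $z^{(4)}\cdot Ge_i$ plus a continuous function. Hence $z^{(4)}\cdot Ge_i$ is a measure.

For $\rho\in\mathbb R$, (4.1) and $\nu_j\perp Y$ give $\zeta^{\rho\nu_j}=\zeta^0$. Therefore
$$\mu_0-\rho\,\nu_j\cdot(z-\zeta^0)\,dt=\mu_{\rho\nu_j}\ge0$$
off a finite set. This inequality extends across that set, since $\mu_0\ge0$ and $dt$ has no atoms. Letting $\rho\to\pm\infty$ gives $\nu_j\cdot z=\nu_j\cdot\zeta^0$. Differentiating four times shows that $\nu_j\cdot z^{(4)}+4\dot\nu_j\cdot\dddot z\in L^2_{\rm loc}$.

Since $G$ is positive definite, the vectors $Ge_i$ and $\nu_j$ form a basis of $\mathbb R^n$. Consequently $z^{(4)}=B\dddot z+\mu$, with $B$ an analytic matrix and $\mu$ a measure. An integrating factor shows that $\dddot z$ has locally bounded variation. ∎

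We now iterate this lemma across scales, in the manner of the compactness method in elliptic regularity [7].

**Proposition 4.2.** *Assume* **A1**, *and let $0<s<1/4$. There are $\delta,C>0$ with the following property. Suppose that $0<\kappa\le1$ and that $x\in W^{4,\infty}([-2,2],Q)$ satisfies*
$$D_t^3\dot x+R(D_t\dot x,\dot x)\dot x=-\kappa\lambda,\qquad\lambda\in\partial V(x),$$
*with $\|\dot x(0)\|\le\delta$ and $\|D_t\dot x\|_{L^2}\le\delta$. Then*
$$\int_{-1}^1\|\kappa\lambda\|^sdt\le C\,\|D_t\dot x\|^s_{L^2(-2,2)}.$$

*Proof.* Choose finitely many analytic charts, each defined near the closed ball $\bar B_3$, whose unit balls cover $Q$. Let $\gamma$ be the geodesic with the same position and velocity as $x$ at $t=0$. For small $\delta$, both curves lie in the ball $B_2$ of one chart. By Gronwall's inequality, $\xi=x-\gamma$ satisfies
$$\|\xi\|_\infty\le C\|D_t\dot x\|_{L^2}\le\tfrac14.$$
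By Remark 3.2, $x$ and $\xi$ are uniformly bounded in $W^{4,\infty}$.

Let $\mathcal E(x)$ be the coordinate expression of the covector $(D_t^3\dot x+R(D_t\dot x,\dot x)\dot x)^\flat$. It is a polynomial in $\dot x,\dots,x^{(4)}$ with coefficients analytic in $x$. Each term contains four derivatives in total, and the coefficient of $x^{(4)}$ is the metric tensor. Since $\mathcal E(\gamma)=0$, we have $\|\kappa\lambda\|\le C\sum_{j\le4}|\xi^{(j)}|$. It therefore suffices to prove
$$\int_{-1}^1|\xi^{(j)}|^sdt\le C\|\xi\|_\infty^s,\qquad j\le4.\tag{4.5}$$

For an interval $I\subset[-1,1]$, let $2I$ be its concentric double. Let $P_I$ be a best uniform approximation to $\xi$ on $2I$ among polynomials of degree at most $4$, and put
$$\beta_\xi(I)=|I|^{-4}\|\xi-P_I\|_{L^\infty(2I)}.$$
Taylor's formula and Markov's inequality show that $P_I$ is uniformly bounded in $C^4(2I)$.

*Claim.* There is $\epsilon>0$, independent of $x$ and $\kappa$, such that every $I$ with $|I|\le\epsilon$ has a partition into intervals $K$ satisfying
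$$\epsilon|I|\le|K|\le\tfrac12|I|,\qquad\sum_K|K|\beta_\xi(K)^s\le\tfrac12|I|\beta_\xi(I)^s.\tag{4.6}$$

Suppose not, and take counterexamples with $\epsilon=1/k$, all in one chart. We suppress the index $k$ where possible. Write $I=[t_0-\ell,t_0+\ell]$, $c=\gamma+P_I$ and $h=\|x-c\|_{L^\infty(2I)}$. Then $h>0$, since otherwise bisection gives (4.6). Put
$$z_k(r)=h^{-1}(x-c)(t_0+\ell r),\qquad|r|\le2.$$
By the fundamental theorem of calculus,
$$\mathcal E(x)-\mathcal E(c)-\kappa\Lambda(x-c)=\sum_{j=0}^4B_j(x-c)^{(j)}.$$
Here $B_j$ involves derivatives of $x$ and $c$ of order at most $4-j$, so it is bounded in $W^{j,\infty}$. The matrix $B_4$ is an average of values of the metric tensor.

Let $\tilde V$ be the convex function equal to $V+\Lambda|\cdot|^2/2$ on $\bar B_3$ and to $+\infty$ elsewhere. Then
$$-\sum_{j=0}^4\ell^{4-j}B_jz_k^{(j)}\in\frac{\ell^4}h\Big(\kappa\,\partial\tilde V(c+hz_k)+\mathcal E(c)-\kappa\Lambda c\Big),$$
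where $B_j$, $c$ and $\mathcal E(c)$ are evaluated at $t_0+\ell r$. The right side is maximal monotone in $z_k$. It depends definably on $r$ and on the parameters $\gamma(0),\dot\gamma(0),P_I,t_0,\ell,h,\kappa$, because the geodesic flow is analytic. Since $\ell\to0$, Lemma 4.1 applies to a subsequence and yields $z$ and $\Sigma$.

We now partition $[-1,1]$. Enclose the points of $\Sigma\cap[-1,1]$ in disjoint, relatively open intervals of length at most $\sigma$. Since $|z_k|\le1$, each contributes at most $\sigma^{1-4s}$ to $\sum|K|\beta_{z_k}(K)^s$. Fix $\sigma$ so that their total contribution is below $1/4$.

Divide each remaining interval into equal small parts $K$. By Taylor's formula,
$$\beta_z(K)\le C|K|^{-1}\inf_{u\in\mathbb R^n}|z^{(4)}-u\,dr|(2K).$$
As the mesh tends to zero, the step functions $\sum\beta_z(K)\mathbf 1_K$ are bounded in $L^1$. They tend to zero a.e. by the Lebesgue differentiation theorem for measures. Since $s<1$, their $s$-th powers are uniformly integrable, so $\sum|K|\beta_z(K)^s\to0$. Fix a mesh for which this sum is below $1/4$. By uniform convergence, the same holds for $z_k$ when $k$ is large.

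Since $2\beta_{z_k}([-1,1])^s=2^{1-4s}>1$, this fixed partition rescales to one satisfying (4.6) for large $k$. This contradiction proves the claim.

Now start from a partition of $[-1,1]$ into intervals of length between $\epsilon/2$ and $\epsilon$, and apply the claim repeatedly. The $m$-th partition $\mathcal P_m$ satisfies
$$\sum_{I\in\mathcal P_m}|I|\beta_\xi(I)^s\le C2^{-m}\|\xi\|_\infty^s.$$
Fix $j\le4$, and let $f_m=P_I^{(j)}$ on each $I\in\mathcal P_m$. Markov's inequality gives $|f_0|\le C\|\xi\|_\infty$. Together with $|K|\ge\epsilon|I|$, it also gives $|f_{m+1}-f_m|\le C\beta_\xi(I)$ on $I$. Summing $s$-th powers, we find $\int|f_m|^s\le C\|\xi\|_\infty^s$.

Finally, $f_m\to\xi^{(j)}$ wherever $\dddot\xi$ is differentiable, again by Taylor's formula and Markov's inequality. Fatou's lemma gives (4.5). ∎

**Theorem 4.3.** *Assume* **A1**. *Suppose that* **A2** *holds and $\alpha>15/16$, or that* **A3** *holds and $\alpha>7/8$. Then every minimizer of (P) satisfies*
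$$\big|\{t\in[0,T]:q(t)\notin\mathrm{Cut}\}\big|\le CT^\alpha.$$

*Proof.* Fix $s<1/4$ and put $\ell(t)=\delta_1/(1+\|\dot q(t)\|)$. Choose $\delta_1\le\min(\delta,1/2)$ with $2E\delta_1^3\le\delta^2$ and $16E\delta_1\le1$. For $2\delta_1\le t\le T-2\delta_1$, the speed on $[t-2\ell(t),t+2\ell(t)]$ differs from $\|\dot q(t)\|$ by at most $1/2$. Moreover, Proposition 4.2 applies to $r\mapsto q(t+\ell(t)r)$ with $\kappa=\ell(t)^4$. Writing $I=[t-\ell(t),t+\ell(t)]$ and scaling back, we get
$$\int_I\|\lambda\|^s\le C|I|^{1-s/2}\Big(\int_{2I}(1+\|\dot q\|)^4\|a\|^2\Big)^{s/2}.$$

Use the centers $t_0=2\delta_1$ and $t_{i+1}=t_i+\ell(t_i)$. The doubled intervals have bounded overlap, since $\ell$ varies by a bounded factor on each of them. Hölder's inequality gives
$$\int_0^T\|\lambda\|^sdt\le C+CT^{1-s/2}\Big(\int_0^T(1+\|\dot q\|)^4\|a\|^2dt\Big)^{s/2}.$$
Under **A3**, Lemma 3.3 bounds the right side by $CT^{1-s/2}$. Under **A2**, Proposition 3.5 bounds it by $CT^{1-s(3\vartheta-1)/2}$. Taking $s$ close to $1/4$ and $\vartheta$ close to $1/2$, we obtain in both cases
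$$\int_0^T\|\lambda\|^sdt\le CT^\alpha.\tag{4.7}$$
By (2.1), the time spent off the cut locus is at most $E/c_0+c_0^{-s}\int\|\lambda\|^s$. ∎

**Remark 4.4.** A large weight has the same effect as a long horizon. If $q$ is a minimizer for $\tau V$ on $[0,T]$ with $\tau\ge1$, then $t\mapsto q(\tau^{-1/4}t)$ is a minimizer for $V$ on $[0,\tau^{1/4}T]$, with boundary speeds at most $b$. For fixed $T$, the time spent off the cut locus is therefore $O(\tau^{-(1-\alpha)/4})$. Large $\tau$ is the regime used in [13] to guarantee avoidance.

### 4.1. Example 1: The rigid body on $\mathrm{SO}(3)$

Give $\mathrm{SO}(3)$ the left-invariant metric of an arbitrary inertia tensor. As in [13], let $g$ be bi-invariant and take the potential (1.1). With $H=q_0^Tq$, the distance is the rotation angle $\phi(H)=\arccos\frac12(\operatorname{tr}H-1)$, and
$$A=\mathrm{Cut}=\{\operatorname{tr}H=-1\}\cong\mathbb{RP}^2.$$
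This set contains steady rotations about the principal axes, so **A3** fails. It is connected, so Theorem 4.3 applies. Hence $H$ is a half-turn at all times outside a set of measure $O(T^\alpha)$. At a half-turn, the factor $(H-H^T)/\sin\phi(H)$ in the reduced equations of [13] has the form $0/0$.

In fact the body slides along $A$ during open time intervals. Locally, $d=\pi-|y|$ for a smooth coordinate $y$. Put $f(d)=F(d^2)$. Then $\lambda=u|f'(d)|\operatorname{grad}y$, where $|u|\le1$ and $u=\operatorname{sign}y$ when $y\ne0$. By (3.1), $y^{(4)}=-mu+h$ along the curve, with $m>0$ and $h$ both continuous in $t$.

At almost every zero $t_0$ of $y$ we have $y=o(|t-t_0|^4)$ and $h(t_0)=m(t_0)u(t_0)$. If also $|u(t_0)|<1$, then $y\,y^{(4)}\le-c|y|$ near $t_0$. Lemma 3.6, applied on a small interval centered at $t_0$, then gives $y\equiv0$ near $t_0$. By (4.7), the times in $A$ with $|u|=1$ have measure $O(T^\alpha)$. Thus open sliding arcs fill all of $[0,T]$ except a set of measure $O(T^\alpha)$.

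## 5. Capture in Bounded Time for Smooth Metrics

Call $p\in A$ *sharp* if there are $c>0$ and a submanifold $M\subset\mathrm{Cut}$ through $p$ such that $V'(z;\nu)\ge c\|\nu\|$ for all $z\in M$ and $\nu\perp T_zM$. This is modeled on the sharpness condition for active manifolds in nonsmooth optimization [15]. It imposes no growth of $V$ along $M$.

**Theorem 5.1.** *Assume* **A3**, *and suppose that every point of $A$ is sharp. Then the time that a minimizer of (P) spends off the cut locus is bounded independently of $T$.*

*Proof.* We claim that there is $k$ such that $q(t)\in\mathrm{Cut}$ whenever $[t-k,t+k]\subset[0,T]$ and the action on this interval is at most $1/k$. By Fubini's theorem, the remaining times have measure at most $2k+2k^2E$.

Otherwise there are counterexamples $q_k$, which we recenter at $t=0$. By Lemma 3.3 and Remark 3.2, a subsequence converges in $C^3_{\rm loc}(\mathbb R)$ to a geodesic in $A$. By **A3**, the limit is a constant $p$.

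Let $y$ be the normal part of Fermi coordinates about $M$ near $p$, so that $\rho=|y|$ is the distance to $M$. Semiconvexity along normal geodesics gives $\langle\lambda,\operatorname{grad}\rho\rangle\ge c-\Lambda\rho$ for subgradients $\lambda$ at points off $M$. Put $y_k=y\circ q_k$. The first three derivatives of $q_k$ tend to zero, so (3.1) gives $y_k^{(4)}=-dy(\lambda_k)+o(1)$ uniformly on $[-1,1]$. Since $y\cdot dy=\rho\,d\rho$, for large $k$ we have
$$y_k\cdot y_k^{(4)}\le-\tfrac c2|y_k|.$$
Since $y_k\to0$, Lemma 3.6 gives $y_k(0)=0$. Then $q_k(0)\in M\subset\mathrm{Cut}$, a contradiction. ∎

**Proposition 5.2.** *Fix $Q$ and $q_0$, and let the two metrics coincide. The hypotheses of Theorem 5.1 hold on a $C^\infty$-open and dense set of metrics.*

*Proof.* Call $k+1$ vectors *balanced* if they are the vertices of a $k$-simplex with $0$ in its relative interior. Call $p\in A$ *regular* if it is reached by finitely many segments, is not conjugate to $q_0$ along any of them, and their terminal velocities are balanced.

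Near a regular point, $V=\max(V_0,\dots,V_k)$, where the $V_i$ are smooth and have balanced gradients at $p$. The set $M=\{V_0=\dots=V_k\}$ is a submanifold contained in $\mathrm{Cut}$. Its normal space at $p$ is spanned by these gradients. Hence $\max_i\langle\operatorname{grad}V_i,\nu\rangle>0$ for all nonzero normals $\nu$ at $p$, and $p$ is sharp by continuity. It remains to show that the metrics for which **A3** holds and all points of $A$ are regular form an open and dense set.

*Openness.* Let $g$ be such a metric, and let $g_j\to g$. Farthest points $p_j$ for $g_j$ subconverge to some $p\in A$, and segments to $p_j$ subconverge to segments to $p$. By the inverse function theorem, for large $j$ each segment to $p$ has at most one segment to $p_j$ near it, and that segment is nonconjugate. The terminal velocities at $p_j$ have $0$ in their convex hull, whereas the proper faces of the simplex at $p$ avoid $0$. So every vertex occurs, and $p_j$ is regular. Condition **A3** is open by compactness.

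*Density.* Let $S=\{d=r\}$, where $3r$ is less than the injectivity radius. For small $\psi\in C^\infty(S)$, let $d_\psi$ be the solution near $d$ of $|\mathrm dd_\psi|_g=1$ on $\{r/4\le d\le2r\}$ with $d_\psi|_S=r+\psi$. With a fixed cutoff, interpolate between $d$ on $\{d\le r/3\}$ and $d_\psi$ on $\{r/2\le d\le2r\}$ to obtain a function $u_\psi$. Put $g_\psi=|\mathrm du_\psi|_g^2\,g$ on $\{r/3\le d\le r/2\}$, and $g_\psi=g$ elsewhere. Then $g_\psi\to g$ as $\psi\to0$.

The gradient lines of $u_\psi$ are the unit-speed $g_\psi$-geodesics from $q_0$. They cross $S$ at a point $\theta$ at time $r+\psi(\theta)$, with tangential velocity $\operatorname{grad}\psi(\theta)$. A minimizing one never returns to $\{d\le r/2\}$, so it continues as a $g$-geodesic for some time $t$. Call such a continued curve a *ray*, whether or not it minimizes. Its length and terminal velocity are the image of $(j^1\psi(\theta),t)$ under a fixed local diffeomorphism into $\mathbb R\times SQ$, where $SQ$ is the unit tangent bundle.

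Let $\psi$ range over a small ball in a finite-dimensional space $\mathcal F$ that realizes arbitrary $2$-jets at any $n+2$ distinct points of $S$. For $1\le k\le n$, a family of $k+1$ rays with distinct $\theta$ depends on $(k+1)n$ parameters besides $\psi$. Requiring equal lengths, equal endpoints and balanced velocities imposes
$$k+kn+(n-k)=(k+1)n$$
independent conditions. These families, together with $\psi$, therefore form a manifold of dimension $\dim\mathcal F$.

An additional ray with the same length and endpoint adds $n$ parameters and $n+1$ conditions. Conjugacy along a ray is a polynomial equation in the Hessian of $\psi$ at $\theta$. This polynomial is nonzero, because any Lagrangian subspace is transverse to the graph of some symmetric matrix. The Hessians are free variables, so the conjugate families lie in countably many hypersurfaces.

By Sard's theorem, for almost every $\psi$ there are only countably many balanced families, and none is conjugate or admits an additional ray. By Carathéodory's theorem, each point of $A$ is the endpoint of a balanced family of segments. Thus all points of $A$ are regular. Moreover $A$ is countable, which implies **A3**. ∎

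### 5.1. Example 2: The sphere $S^2$

Let both metrics be round. Then $A=\mathrm{Cut}=\{p\}$ with $p=-q_0$, and $p$ is sharp with $M=\{p\}$. A minimizer that is at rest at $p$ at two times is constant between them. By Theorem 5.1, for large $T$ it therefore rests at $p$ on a maximal interval $[t_1,t_2]$, with $t_1\le C$ and $t_2\ge T-C$.

Suppose that $t_1>0$. We show that the arrival exhibits chattering, as in Fuller's problem [19]: *the curve crosses every great circle through $p$, with at most one exception, infinitely often as $t\uparrow t_1$.*

In $\mathbb R^3$ we have $\|a\|^2=|\ddot q|^2-|\dot q|^4$, so (3.1) becomes
$$\mathcal Lq:=q^{(4)}+2\tfrac d{dt}\big(|\dot q|^2\dot q\big)-\mu q=-\lambda,$$
with a bounded scalar multiplier $\mu$. Regard $\mathcal L$ as a scalar linear operator with bounded coefficients. For a unit vector $e\perp p$, put $w=e\cdot q$. Let $\rho=\pi-d$ and $f(d)=F(d^2)$. Then $\mathcal Lw=-|f'(d)|\,w\cot\rho$ where $0<\rho<\pi$, and $\mathcal Lw=0$ a.e. where $q=p$.

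If $w\ge0$ just before $t_1$, then $\mathcal Lw\le0$ there. Since $w$ and its first three derivatives vanish at $t_1$, variation of constants gives
$$w(t)=\int_t^{t_1}(1+o(1))\frac{(r-t)^3}6\,\mathcal Lw(r)\,dr\le0$$
for $t$ close to $t_1$. Thus $w$ vanishes just before $t_1$, and the same argument applies if $w\le0$. This cannot happen for two independent vectors $e$, because $[t_1,t_2]$ is maximal.

## 6. Conclusions

We have shown that the cut locus of a point obstacle captures the minimizers of the variational obstacle avoidance problem. Under the hypotheses of Theorem 4.3 or Theorem 5.1, the classical Euler–Lagrange equation and its reductions describe only a vanishing fraction of a long optimal trajectory. The rest is governed by the inclusion (3.1).

Two questions remain open. First, **A2** and **A3** enter Theorem 4.3 only through the control of the speed. We do not know whether the theorem holds when $A$ is disconnected and contains a complete geodesic. Second, we do not claim that the exponents are sharp, and the time spent off the cut locus may be bounded for all analytic metrics.

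## References

[1] P. Albano, P. Cannarsa, K. T. Nguyen and C. Sinestrari, *Singular gradient flow of the distance function and homotopy equivalence*, Math. Ann. 356 (2013).

[2] L. D. Berkovitz and H. Pollard, *A non-classical variational problem arising from an optimal filter problem*, Arch. Rational Mech. Anal. 26 (1967).

[3] F. Bernis, *Compactness of the support in convex and non-convex fourth order elasticity problems*, Nonlinear Anal. 6 (1982).

[4] A. Bloch, M. Camarinha and L. Colombo, *Variational obstacle avoidance problem on Riemannian manifolds*, arXiv:1703.04703.

[5] A. Bloch, M. Camarinha and L. Colombo, *Variational point-obstacle avoidance on Riemannian manifolds*, arXiv:1909.12321.

[6] H. Brezis, *Opérateurs maximaux monotones*, North-Holland, 1973.

[7] L. Caffarelli, *Interior a priori estimates for solutions of fully non-linear equations*, Ann. of Math. 130 (1989).

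[8] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*, Birkhäuser, 2004.

[9] M. Coste, *An Introduction to O-minimal Geometry*, Università di Pisa, 2000.

[10] L. van den Dries, *Limit sets in o-minimal structures*, in O-minimal Structures, Lisbon 2003 (M. Edmundo, D. Richardson and A. Wilkie, eds.), 2005.

[11] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J. 84 (1996).

[12] T. Faulwasser, K. Flaßkamp, S. Ober-Blöbaum, M. Schaller and K. Worthmann, *Manifold turnpikes, trims and symmetries*, arXiv:2104.03039.

[13] J. R. Goodman and L. J. Colombo, *Reduction by symmetry in obstacle avoidance problems on Riemannian manifolds*, arXiv:2207.13574.

[14] M. Gugat, M. Schuster and E. Zuazua, *The finite-time turnpike phenomenon for optimal control problems: stabilization by non-smooth tracking terms*, arXiv:2006.07051.

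[15] A. S. Lewis, *Active sets, nonsmoothness, and sensitivity*, SIAM J. Optim. 13 (2002).

[16] D. Marker and C. Steinhorn, *Definable types in o-minimal theories*, J. Symbolic Logic 59 (1994).

[17] L. Noakes, G. Heinzinger and B. Paden, *Cubic splines on curved spaces*, IMA J. Math. Control Inform. 6 (1989).

[18] E. Trélat and E. Zuazua, *Turnpike in optimal control and beyond: a survey*, arXiv:2503.20342.

[19] M. I. Zelikin and V. F. Borisov, *Theory of Chattering Control*, Birkhäuser, 1994.
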